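\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A short convergence proof for proximal\\ extrapolated gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that Malitsky's two proximal extrapolated gradient
methods with linesearch converge for monotone, locally Lipschitz variational
inequalities. The proof compares an implicit and an explicit subgradient step
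for one convex function. It treats both methods at once and uses no weighted
Young inequalities. It also gives more than the original theorem: the convex
term need not be continuous on its domain, and the linesearch constant may be
any $\alpha<1/2$ instead of $\alpha<\sqrt2-1$. For the first method the bound
$1/2$ cannot be increased.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
47J20, 65K15, 90C33

\noindent{\bfseries Keywords:} variational inequality, monotone operator,
linesearch, reflected gradient method, Lyapunov function.
}

\section{Introduction}
Let $F$ be a monotone operator and $g$ a convex function on a Euclidean space
$\E$. We study the variational inequality
\begin{equation}\label{vi}
\text{find } x^*\in\dom g\colon\quad
\lr{F(x^*),x-x^*}+g(x)-g(x^*)\ge0\quad\forall x\in\E.
\end{equation}
Malitsky \cite{M16} proposed to solve it by the iteration
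\begin{equation}\label{iter}
y_n=x_n+\tau_n(x_n-x_{n-1}),\qquad
x_{n+1}=\prox_{\la_ng}(x_n-\la_nF(y_n)),
\end{equation}
with two linesearch rules for $\tau_n$ and $\la_n$, both governed by a constant
$\alpha$. His main result \cite[Theorem~1]{M16} says that $(x_n)$ and $(y_n)$
converge to a solution if one exists, $F$ is locally Lipschitz, $g$ is proper,
lower semicontinuous and continuous on its domain, and $\alpha<\sqrt2-1$.

Our proof rests on one observation. The point $x_{n+1}$ is an implicit
subgradient step from $x_n$ for the function
$\la_n(g+\lr{F(y_n),\cdot})$. The previous iteration supplies an explicit
subgradient step $z_n$ from the same point for the same function, and the
quantity tested by either linesearch is exactly $\n{z_n-y_n}$. If we measure
distances through $z_n$, the inner product whose estimate produces $\sqrt2-1$
never appears.

Section~\ref{sec:main} contains the complete proof and the resulting ergodic
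rate. Section~\ref{sec:sharp}, which is not needed for that proof, shows that
the constant obtained is the best possible for the first rule.
Section~\ref{sec:comp} compares the argument with earlier ones.

\subsection{Preliminaries}
The space $\E$ is finite-dimensional, so a locally Lipschitz operator on $\E$
is Lipschitz on every bounded set. Monotonicity of $F$ means that
$\lr{F(x)-F(y),x-y}\ge0$ for all $x,y$. For a proper convex function $h$ we
write $\xi\in\partial h(p)$ if
\[
\lr{\xi,x-p}\le h(x)-h(p)\quad\forall x\in\E.
\]
Adding two such inequalities shows that $\partial h$ is monotone. If $h$ is
also lower semicontinuous (l.s.c.), then $\prox_h(u)$ is the unique point $p$
with $u-p\in\partial h(p)$. For the indicator function $\delta_C$ of a nonempty
closed convex set $C$, this is the projection $P_Cu$. We will use the identity
\begin{equation}\label{four}
2\lr{a-b,c-d}=\n{a-d}^2+\n{b-c}^2-\n{a-c}^2-\n{b-d}^2.
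\end{equation}

\subsection{Variational inequality perspective}
Suppose for the moment that $F$ is $L$-Lipschitz. With $\tau_n=1$ and a fixed
stepsize, \eqref{iter} is the reflected gradient method
\begin{equation}\label{rg}
x_{n+1}=\prox_{\la g}(x_n-\la F(2x_n-x_{n-1})).
\end{equation}
It was introduced in \cite{M15} for $g=\delta_C$ and $\la L<\sqrt2-1$. Cevher
and V\~u \cite{CV} extended it to monotone inclusions under the same bound. The
forward-reflected-backward method of Malitsky and Tam \cite{MT} allows
$\la L<1/2$ and agrees with \eqref{rg} when $F$ is affine. Chang, Li and Yang
\cite[Section~1.1]{CLY} report that the range $\la L<1/2$ has also been
obtained for \eqref{rg} with $g=\delta_C$, by an argument specific to
projections (their reference~5, which we know only through their account).
They leave the case of a general $g$ open. Examples that limit the fixed
stepsize are given by Shehu \cite{S}.

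For variable stepsizes, the work closest to \cite{M16} is that of Chang, Liu,
Bai and Yang \cite{CLBY}. They reach the constant $1/2$ for a different method,
with extrapolation parameter $\sqrt3-1$ and an additional correction step. They
assume that $F$ is globally Lipschitz and that $g$ is continuous on its domain.
Here the algorithms of \cite{M16} are left unchanged.

\section{Main part}\label{sec:main}
Our hypotheses are those of \cite{M16} without the continuity of $g$.
\begin{itemize}
\item[{\bf H1}] $F\colon\E\to\E$ is monotone and locally Lipschitz.
\item[{\bf H2}] $g\colon\E\to(-\infty,+\infty]$ is proper, convex and l.s.c.
\item[{\bf H3}] The set $X^*$ of solutions of \eqref{vi} is nonempty.
\end{itemize}

\subsection{Algorithms 1 and 2}
Fix $\alpha,\la_0,\la_{\max}>0$, $\sigma\in(0,1)$, $\tau_0=1$ and arbitrary
$x_0,x_1,y_0\in\E$. At iteration $n\ge1$ the linesearch tries
$\tau=\bar\tau_n,\sigma\bar\tau_n,\sigma^2\bar\tau_n,\dots$ in turn. For each
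$\tau$ it forms the trial point $y=x_n+\tau(x_n-x_{n-1})$ and looks for an
allowed stepsize $\la$ with
\begin{equation}\label{test}
\n{\la F(y)-\tau\la_{n-1}F(y_{n-1})}\le\alpha\n{y-y_{n-1}}.
\end{equation}
At the first success it sets $\tau_n=\tau$ and takes the largest such $\la$ as
$\la_n$. Then $y_n$ and $x_{n+1}$ are given by \eqref{iter}. The two algorithms
of \cite{M16} correspond to the following choices.
\begin{description}
\item[Algorithm 1] (for $g=\delta_C$). Here $\bar\tau_n=1$, and the allowed
stepsizes are
\[
0<\la\le\min\{(1+\tau_{n-1})\la_{n-1}/\tau,\ \la_{\max}\}.
\]
\item[Algorithm 2] (for any $g$). Here $\bar\tau_n=\sqrt{1+\tau_{n-1}}$ if
$\la_{n-1}\le\la_{\max}/2$, and $\bar\tau_n=1$ otherwise. The only allowed
stepsize is $\la=\tau\la_{n-1}$.
\end{description}
In both cases $1\le\bar\tau_n\le2$ by induction, and
$\la_n\le\max\{\la_{n-1},\la_{\max}\}$. Thus $(\tau_n)$ and $(\la_n)$ are
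bounded. Moreover,
\begin{equation}\label{rules}
\tau_n\la_{n-1}\,g=\la_n\,g,\qquad
\la_n\tau_n\le\la_{n-1}(1+\tau_{n-1}).
\end{equation}
For Algorithm~1 the equality holds because a positive factor does not change
$\delta_C$, and the inequality is imposed. For Algorithm~2 they follow from
$\la_n=\tau_n\la_{n-1}$ and $\tau_n^2\le1+\tau_{n-1}$.

\begin{lemma}\label{lem:ls}
Each linesearch stops after finitely many trials. If $(x_n)$ is bounded, then
$\la_n\not\to0$.
\end{lemma}
\begin{proof}
Let $L>0$ be a Lipschitz constant of $F$ on a ball containing $y_{n-1}$ and all
trial points of iteration $n$, and put
$\varepsilon=\min\{\alpha/L,\la_{\max}\}$. Whenever
$\tau\la_{n-1}\le\varepsilon$, the stepsize $\la=\tau\la_{n-1}$ is allowed and
satisfies \eqref{test}. This proves the first claim. If $(x_n)$ is bounded, one
ball serves for all $n$. Then $\la_{n-1}\le\varepsilon/2$ implies that the
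first trial succeeds and $\la_n\ge\bar\tau_n\la_{n-1}\ge\la_{n-1}$. A positive
sequence with this property cannot tend to zero.
\end{proof}

\subsection{Proof of convergence}
As in \cite{M16}, let $\Psi(x,y)=\lr{F(x),y-x}+g(y)-g(x)$ for $x\in\dom g$, so
that $x\in X^*$ if and only if $\Psi(x,\cdot)\ge0$. Introduce the point
\[
z_n=y_n-\la_nF(y_n)+\tau_n\la_{n-1}F(y_{n-1}).
\]
The test \eqref{test} now reads $\n{z_n-y_n}\le\alpha\n{y_n-y_{n-1}}$. For
$n\ge3$ put
\begin{align*}
r_n&=\n{x_n-z_{n-1}}^2+\n{z_{n-1}-y_{n-1}}^2,\\
b_n&=\n{y_n-x_n}^2+r_n,\\
a_n(x)&=\n{x_n-x}^2+r_n+2\la_n\tau_n\Psi(x,x_{n-1}).
\end{align*}
Thus $b_n$ is the sum of the squared edges of the path
$y_{n-1},z_{n-1},x_n,y_n$. The value $a_n(x)$ is finite because
$x_k\in\dom g$ for $k\ge2$.

\begin{lemma}\label{lem:main}
For both algorithms, all $n\ge3$ and all $x\in\dom g$,
\begin{equation}\label{energy}
\n{x_{n+1}-x}^2+r_{n+1}+2\la_n(1+\tau_n)\Psi(x,x_n)
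\le a_n(x)-(1-4\alpha^2)b_n.
\end{equation}
\end{lemma}
\begin{proof}
By the definition of the proximal map,
\begin{equation}\label{prox}
x_k-x_{k+1}-\la_kF(y_k)\in\partial(\la_kg)(x_{k+1})\qquad(k\ge1).
\end{equation}
Write this for $k-1$ and multiply by $\tau_k$. By \eqref{rules}, the result is
$x_k-y_k-\tau_k\la_{k-1}F(y_{k-1})\in\partial(\la_kg)(x_k)$. Hence the convex
function $h_k=\la_k(g+\lr{F(y_k),\cdot})$ satisfies
\begin{equation}\label{two}
x_k-x_{k+1}\in\partial h_k(x_{k+1}),\qquad
x_k-z_k\in\partial h_k(x_k)\qquad(k\ge2).
\end{equation}

First take $k=n-1$. Monotonicity of $\partial h_{n-1}$ gives
$\lr{x_n-x_{n-1},x_n-z_{n-1}}\le0$, that is,
$\lr{y_n-x_n,x_n-z_{n-1}}\le0$. So
$\n{y_n-z_{n-1}}^2\le\n{y_n-x_n}^2+\n{x_n-z_{n-1}}^2$, and the test yields
\begin{equation}\label{error}
\n{z_n-y_n}^2
\le2\alpha^2\bigl(\n{y_n-z_{n-1}}^2+\n{z_{n-1}-y_{n-1}}^2\bigr)
\le2\alpha^2b_n.
\end{equation}

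Now take $k=n$. Since $x_{n+1}-y_n=(x_{n+1}-x_n)+\tau_n(x_{n-1}-x_n)$, we get
\begin{align*}
\lr{x_n-x_{n+1},x-x_{n+1}}&\le h_n(x)-h_n(x_{n+1}),\\
\lr{x_n-z_n,x_{n+1}-y_n}&\le
h_n(x_{n+1})-(1+\tau_n)h_n(x_n)+\tau_nh_n(x_{n-1}).
\end{align*}
By monotonicity of $F$, the sum of the right-hand sides satisfies
\begin{multline*}
\la_n\bigl[\lr{F(y_n),x-y_n}+g(x)-(1+\tau_n)g(x_n)+\tau_ng(x_{n-1})\bigr]\\
\le\la_n\tau_n\Psi(x,x_{n-1})-\la_n(1+\tau_n)\Psi(x,x_n).
\end{multline*}
By \eqref{four}, twice the sum of the left-hand sides equals
\[
\n{x_{n+1}-x}^2-\n{x_n-x}^2
+\underbrace{\n{y_n-x_n}^2}_{b_n-r_n}
+\underbrace{\n{x_{n+1}-z_n}^2-\n{z_n-y_n}^2}_{r_{n+1}-2\n{z_n-y_n}^2}.
\]
Together with \eqref{error}, this gives \eqref{energy}.
\end{proof}

\begin{theorem}\label{th:main}
Assume H1--H3 and $0<\alpha<1/2$. For either algorithm, the sequences $(x_n)$
and $(y_n)$ converge to the same solution of \eqref{vi}.
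\end{theorem}
\begin{proof}
For every $\bar x\in X^*$ we have $\Psi(\bar x,\cdot)\ge0$, so \eqref{energy}
and \eqref{rules} give
\begin{equation}\label{descent}
\n{x_{n+1}-\bar x}^2\le a_{n+1}(\bar x)\le a_n(\bar x)-(1-4\alpha^2)b_n
\qquad(n\ge3).
\end{equation}
Hence $(x_n)$ is bounded and $b_n\to0$. Consequently $r_n$, $y_n-x_n$ and
$x_{n+1}-y_n$ tend to zero, and so does $x_{n+1}-x_n$.

By Lemma~\ref{lem:ls} there is an infinite set $K$ of indices along which
$\la_{n-1}$ stays away from zero and $x_n$ converges to some $x^*$. By
\eqref{prox}, the vector $(x_{n-1}-x_n)/\la_{n-1}-F(y_{n-1})$ lies in
$\partial g(x_n)$, and it tends to $-F(x^*)$ along $K$. Lower semicontinuity
and the subgradient inequality give, for every $x\in\E$,
\[
g(x^*)\le\liminf_{n\in K}g(x_n)\le\limsup_{n\in K}g(x_n)
\le g(x)+\lr{F(x^*),x-x^*}.
\]
The outer terms show that $x^*\in X^*$. The choice $x=x^*$ shows that
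$g(x_n)\to g(x^*)$ along $K$. Since $(\la_n\tau_n)$ is bounded, it follows that
$a_{n+1}(x^*)\to0$ along $K$. By \eqref{descent} with $\bar x=x^*$, the whole
sequence $(a_n(x^*))$ tends to zero. Therefore $x_n\to x^*$ and $y_n\to x^*$.
\end{proof}

As $\sqrt2-1<1/2$, this contains \cite[Theorem~1]{M16}.

\begin{remark}\label{rem:fixed}
Let $F$ be $L$-Lipschitz and $0<\la L<1/2$. With $\la_0=\la_{\max}=\la$ and
$\alpha=\la L$, Algorithm~2 always accepts its first trial $\tau=1$ and becomes
\eqref{rg}. So \eqref{rg} converges in this range for general $g$, which is the
case left open in \cite{CLY}.
\end{remark}

\subsection{Rate of convergence}
The averaging argument of \cite[Theorem~2]{M16} applies directly to
\eqref{energy}. We start the average at $n=3$ because the initial points are
arbitrary.

\begin{theorem}
Under the hypotheses of Theorem~\ref{th:main}, let $N\ge3$ and
\[
\Lambda_N=\la_3\tau_3+\sum_{n=3}^N\la_n,\qquad
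\hat x_N=\frac1{\Lambda_N}\Bigl(\la_3(1+\tau_3)x_3+\sum_{n=4}^N\la_ny_n\Bigr).
\]
Then $\Lambda_N\to\infty$, $\hat x_N\in\dom g$, and
$\Psi(x,\hat x_N)\le a_3(x)/(2\Lambda_N)$ for all $x\in\dom g$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:ls} gives $\Lambda_N\to\infty$. Put
$w_n=\la_n(1+\tau_n)-\la_{n+1}\tau_{n+1}$ for $3\le n<N$, and
$w_N=\la_N(1+\tau_N)$. These weights are nonnegative by \eqref{rules}, and they
satisfy $\sum w_n=\Lambda_N$ and $\sum w_nx_n=\Lambda_N\hat x_N$. Summing
\eqref{energy} from $3$ to $N$ gives $2\sum w_n\Psi(x,x_n)\le a_3(x)$. The
remaining claims follow from the convexity of $\Psi(x,\cdot)$.
\end{proof}

\section{Sharpness of the constant}\label{sec:sharp}
The rotation of the plane is known to obstruct \eqref{rg} at $\la L=1/\sqrt3$;
see \cite{S}. We modify it outside a disc so that Algorithm~1 is forced to take
$\tau_n$ close to $1/2$.

\begin{proposition}
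For every $\alpha>1/2$ there are a monotone Lipschitz operator $F$ on $C=\R^2$
with $X^*=\{0\}$ and input data for which Algorithm~1 produces $\n{x_n}=1$ for
all $n$.
\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. For $0<\theta\le\pi/3$ set
\[
\zeta=e^{-i\theta},\quad t=\frac1{2\cos\theta},\quad
\ell=\frac{\tan(\theta/2)}t,\quad x_n=\zeta^n,\quad y_n=x_n+t(x_n-x_{n-1}).
\]
From $t(\zeta+\bar\zeta)=1$ we get $y_n=t(x_n+x_{n+1})$ and $|\zeta-t|=t$. Also
$\zeta-1=-i\tan(\theta/2)(\zeta+1)$. Hence
\begin{equation}\label{orbit}
x_{n+1}=x_n-\ell\,iy_n,\qquad
\frac{|\ell\,iy_n-t\ell\,iy_{n-1}|}{|y_n-y_{n-1}|}
=\frac{\ell t}{|\zeta-1|}=\frac1{2\cos(\theta/2)}.
\end{equation}
Start the algorithm from these $x_0,x_1,y_0$ with $\la_0=\la_{\max}=\ell$. If
$\alpha\ge1/\sqrt3$, take $\theta=\pi/3$ and $F(x)=ix$. Then $t=1$, and by
\eqref{orbit} the algorithm follows the orbit above.

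If $1/2<\alpha<1/\sqrt3$, take $\theta$ so small that the ratio in
\eqref{orbit} is at most $\alpha$, and let $\sigma=t<1$. The first trial point
is $y_n'=2x_n-x_{n-1}$. Since
$|x_n+\tau(x_n-x_{n-1})|^2=1+2\tau(1+\tau)(1-\cos\theta)$, the moduli
$R=|y_n|$ and $R'=|y_n'|$ do not depend on $n$, and $R<R'$. Let $B$ be the
closed disc of radius $R$ about $0$, and define
\[
F(x)=ix+\frac{2R'}{R'-R}\,(x-P_Bx).
\]
This operator is monotone and Lipschitz because $P_B$ is nonexpansive, and it
vanishes only at $0$. Moreover, $F(y_n)=iy_n$ and $F(y_n')=(2+i)y_n'$.

As $\theta\to0$, we have $t\to1/2$ and $y_0,y_1'\to1$. The next two quantities
do not depend on $n$, and
\begin{align*}
\ell^{-1}\min_{\la\in\R}|\la F(y_n')-\ell F(y_{n-1})|
&\to\operatorname{dist}\bigl(i,\R(2+i)\bigr)=2/\sqrt5,\\
\ell^{-1}|y_n'-y_{n-1}|=R\,|2\zeta-t|&\to3/2.
\end{align*}
Since $2/\sqrt5>\sqrt3/2>3\alpha/2$, the first trial fails for small $\theta$.
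By \eqref{orbit}, the second trial $\tau=t$ succeeds with
$\la_n=\la_{\max}=\ell$. So the algorithm again follows the orbit.
\end{proof}

\section{Comparison}\label{sec:comp}
The proof in \cite{M16} leads to the inner product
$2\lr{z_n-y_n,x_{n+1}-y_n}$, in our notation. It is bounded by the
Cauchy--Schwarz inequality, the triangle inequality and two Young inequalities
with tuned weights, which results in
\[
\alpha(1+\sqrt2)\n{y_n-x_n}^2+\alpha\n{x_n-y_{n-1}}^2
+\sqrt2\,\alpha\n{x_{n+1}-y_n}^2.
\]
This estimate comes from \cite{M15}. It is also used in \cite{CV} and, with two
free weights, in \cite{CLBY}. In Lemma~\ref{lem:main} the inner product is
absorbed by the identity \eqref{four}. What remains is \eqref{error}, which
needs only the sign of one inner product and
$\n{u+v}^2\le2\n{u}^2+2\n{v}^2$.

There are two further savings. First, \cite{M16} proves termination, a stepsize
bound and a basic inequality separately for each algorithm, and then merges the
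two lines of argument (Lemmas~4--10 there). The common form \eqref{test},
\eqref{rules} lets two lemmas replace these seven. Second, we choose the
subsequence by the stepsize $\la_{n-1}$ that produced $x_n$. The limit that
identifies $x^*$ as a solution then also gives $g(x_n)\to g(x^*)$, so no
continuity assumption is needed.

Several ingredients are not new. The function $\Psi$, the points at which the
subgradient inequalities are tested, the use of the growth bound in
\eqref{rules} and the overall Lyapunov scheme are from \cite{M15,M16}, and
Lemma~\ref{lem:ls} condenses the linesearch arguments of \cite{M16}. The point
$z_n$ has the form of Tseng's correction step \cite{T} with a past value of
$F$, as in optimistic gradient methods \cite{HIMM,MT}. Subgradients at
consecutive iterates are also compared in \cite{CV,MM}. Convergence of the
values of a convex function along convergent points and subgradients is
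standard \cite{RW}. Our contribution is the pair \eqref{two} and the energy
built on the path $y_{n-1},z_{n-1},x_n,y_n$.

\section{Conclusion}
Convergence and the ergodic rate of both methods follow from the single
inequality \eqref{energy}. The conclusion of \cite{M16} asks whether the bound
$\sqrt2-1$ can be increased. It can be raised to $1/2$ for both algorithms, and
no further for Algorithm~1. We have not settled the endpoint $\alpha=1/2$, nor
whether Algorithm~2 admits a larger bound.

\end{document}
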